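\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\newcommand{\bra}{\langle W|}
\newcommand{\ket}{|V\rangle}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\opU}{\mathsf{U}}

\begin{document}

\title{Renewal derivation of the exact dynamical state of the
exclusive queueing process with deterministic hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exclusive queueing process describes a waiting line whose customers
move as in a totally asymmetric exclusion process. For parallel update,
deterministic bulk hopping and an initially empty chain, Arita and
Schadschneider obtained its distribution at all times in matrix product
form. We give a short self-contained proof of their result, valid for all
entry and exit probabilities. At a geometrically distributed time the
configuration is a two-state Markov chain cut off at a geometrically
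distributed length, and checking this takes one renewal argument and one
quadratic equation. No master equation is written out and no recurrence
for the length is solved. The same argument recovers the finite-time
formulas for the particle number, waiting time, density and current.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Much of our exact knowledge of driven many-particle systems comes from the
totally asymmetric simple exclusion process (TASEP), in which particles hop
along a chain in one direction and never share a site \cite{Liggett,BE}.
Queueing theory \cite{Medhi} also deals with one-way transport, but it
usually counts the customers without recording where they stand. The
exclusive queueing process (EQP) \cite{Arita,YTJN,AY} combines the two
descriptions. Customers join at the back of a line, advance by the rules of
the TASEP and are served at the front.

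The stationary state of the parallel-update EQP is a matrix product
\cite{AY}. For deterministic bulk hopping and an initially empty chain,
Arita and Schadschneider \cite{AS2} showed that this form persists at every
finite time, see Eqs.~\eqref{eq:main0} and \eqref{eq:main} below. Their
proof has two stages. First a factorization ansatz, whose
configuration-dependent factor obeys five relations, is inserted into five
types of master equation. This leaves a recurrence in time and length with
a separate boundary equation. Its solution is then taken from
Ref.~\cite{AS1}, where the recurrence is transformed, solved in general,
and reduced to one of its two modes by a growth condition. The later
review \cite{AS3} quotes the result, and we know of no other proof.

In this paper we replace both stages by a single argument. We observe the
queue at a geometrically distributed time and describe its configuration by
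a random word. When a letter is added at the right end of this word, or a
particle is removed from its left end, the law of the word conditioned on
being nonempty stays the same. Only the probability of the empty word has to
be followed, and matching this one number gives the factorization and the
length distribution together.

The ingredients have precedents. The steady leftward motion of holes is used
in Appendix~B of Ref.~\cite{AS1} and underlies the master equation of
Ref.~\cite{AS2}. The spatial Markov structure of a jam is known for the
deterministic TASEP of fixed length \cite{TE,CHA}. Observing a process at a
geometric time is equivalent to stochastic resetting \cite{EMS}, and it is
classical that an ordinary single-server queue started empty has a geometric
length at a memoryless time, see e.g.\ Ref.~\cite{AW}. Our contribution is
the argument that applies this idea to the whole configuration. The formulas
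themselves are due to Refs.~\cite{AS1,AS2}.

The model is as follows. The sites $j=1,2,\dots$ are numbered from right to
left, and the length $L$ is the position of the leftmost particle ($L=0$ if
there is none). In each time step three things happen simultaneously and
independently. A particle is put on site $L+1$ with probability $\alpha$.
Every particle on a site $j\ge2$ moves to $j-1$ if that site was empty before
the step (hopping probability $p=1$). A particle on site 1 is removed with
probability $\beta$. We allow all $0\le\alpha,\beta\le1$, and the chain is
always empty at $t=0$. The line $\alpha=\frac{\beta}{1+\beta}$ separates a
convergent phase (smaller $\alpha$) from a divergent one
\cite{YTJN,AY,AS1}.

Section~\ref{sec:state} contains the complete proof of the dynamical state
and of its long-time limit. We apply it to the particle number and waiting
time in Sec.~\ref{sec:waiting}, and to the density and current in
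Sec.~\ref{sec:density}. Section~\ref{sec:conclusion} concludes, and the
Appendix treats the ordinary queue for comparison.

\section{Exact dynamical state}\label{sec:state}

We write a configuration as a word $\tau=\tau_L\cdots\tau_1$ of length
$|\tau|=L$, with 1 for a particle and 0 for a hole. Thus a nonempty word
begins with 1, and $\emptyset$ is the empty chain. Let $\widetilde S$ be the
set of configurations not containing 00, and $P_t$ the distribution at time
$t$. We denote the coefficient of $z^t$ in a Taylor series by $C_{z^t}$, and
put
\begin{equation}
\gamma=(1-\alpha)(1-\beta),\qquad \delta=(1-\alpha)\beta,
\end{equation}
so that $\alpha+\gamma+\delta=1$.

\emph{One time step.} Define two operations on $\widetilde S$:
\begin{itemize}
\item[$\opA$:] append a letter on the right. If the word ends in 1, the new
letter is 0 with probability $\beta$ and 1 with probability $1-\beta$.
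Otherwise the new letter is 1.
\item[$\opR$:] remove the leftmost 1 of a nonempty word, together with the 0
following it if there is one.
\end{itemize}
A step from $\tau\in\widetilde S$ in which a particle enters is exactly
$\opA$. This is clear for $\tau=\emptyset$, so let $L\ge1$ and consider a
site $2\le j\le L$. If $\tau_{j-1}=0$, then site $j$ holds a particle, which
leaves it. If $\tau_{j-1}=1$, then site $j$ either holds a blocked particle
or is a hole, which is filled from $j+1$. In all cases site $j$ takes the
value $\tau_{j-1}$, and the new particle gives site $L+1$ the value
$\tau_L=1$. Site 1 is filled if it was empty, and is vacated with probability
$\beta$ if it was occupied, as $\opA$ prescribes.

A step without entry differs only by the absence of the new, leftmost
particle. Hence the process stays in $\widetilde S$ and, with the operations
acting linearly on distributions,
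\begin{equation}\label{eq:U}
P_t=\opU^tP_0,\qquad \opU=[\alpha+(1-\alpha)\opR]\,\opA .
\end{equation}

\emph{A random word.} Applying $\opA$ forever to $\emptyset$ produces a
Markov chain $\xi=\xi_1\xi_2\cdots$ with $\xi_1=1$. Let $Y(\tau)$ be the
probability that $\xi$ begins with $\tau$. Fix $0\le\lambda<1$ and take $K$
independent of $\xi$, with $\Pr(K\ge k)=\lambda^k$ for $k=0,1,\dots$. This
variable is memoryless: given $K\ge k$, the difference $K-k$ is distributed
like $K$. Let $\mu_1$ be the law of the word $\xi_1\cdots\xi_{K+1}$, let
$\mu_0=P_0$, and set
\begin{equation}\label{eq:mu}
\mu_x=(1-x)\mu_0+x\mu_1\qquad(0\le x\le1).
\end{equation}
By memorylessness $\mu_\lambda$ is the law of $\xi_1\cdots\xi_K$. Therefore
\begin{equation}\label{eq:A}
\mu_\lambda(\tau)=(1-\lambda)\lambda^{|\tau|}Y(\tau),\qquad
\opA\mu_\lambda=\mu_1 .
\end{equation}

The second 1 of $\xi$ is the letter $\xi_{b+1}$, where $b=1$ with probability
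$1-\beta$ and $b=2$ with probability $\beta$. From this letter on we see a
copy of $\xi$ that is independent of $b$. Now $\opR$ turns
$\xi_1\cdots\xi_{K+1}$ into $\emptyset$ if $K<b$, and into the first
$(K-b)+1$ letters of the copy if $K\ge b$. In the second case, again by
memorylessness, the result has law $\mu_1$. Thus
\begin{equation}\label{eq:R}
\opR\mu_1=\mu_\phi,\qquad
\phi=\Pr(K\ge b)=(1-\beta)\lambda+\beta\lambda^2 .
\end{equation}

\emph{The fixed point.} Since $\mu_x$ is affine in $x$,
Eqs.~\eqref{eq:U}--\eqref{eq:R} give, for $0<z\le1$,
\begin{equation}\label{eq:key}
(1-z)P_0+z\,\opU\mu_\lambda=\mu_{z(\alpha+\gamma\lambda+\delta\lambda^2)} .
\end{equation}
Let $z<1$. We choose $\lambda=\Lambda$ so that the right-hand side is
$\mu_\lambda$ itself:
\begin{equation}\label{eq:quad}
\Lambda=z(\alpha+\gamma\Lambda+\delta\Lambda^2).
\end{equation}
The right-hand side of Eq.~\eqref{eq:quad} is nonnegative at 0 and equals
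$z<1$ at 1, so the smallest root lies in $[0,1)$. It is
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{2\alpha z}{1-\gamma z+r},\qquad
r=\sqrt{(1-\gamma z)^2-4\alpha\delta z^2},
\end{equation}
which for $\delta>0$ equals the expression $(1-\gamma z-r)/(2\delta z)$ used
in Ref.~\cite{AS2}. Substituting the identity
$\mu_\Lambda=(1-z)P_0+z\opU\mu_\Lambda$ into itself repeatedly yields
$\mu_\Lambda=(1-z)\sum_{t<n}z^tP_t+z^n\opU^n\mu_\Lambda$. The last term has
total mass $z^n\to0$, so
\begin{equation}\label{eq:GF}
\sum_{t\ge0}z^tP_t(\tau)=\frac{\mu_\Lambda(\tau)}{1-z}
=\frac{1-\Lambda}{1-z}\,\Lambda^{|\tau|}\,Y(\tau)
\end{equation}
for all $0<z<1$. This solves the dynamics.

\emph{Matrix notation.} For $\tau\in\widetilde S$ the probability $Y(\tau)$
has a factor $1-\beta$ for each adjacent pair 11 and a factor $\beta$ for
each adjacent pair 10. Take the matrices and vectors of Ref.~\cite{AS2},
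\begin{gather}
X_1=D=\begin{pmatrix}1-\beta&0\\ \sqrt\beta&0\end{pmatrix},\quad
X_0=E=\begin{pmatrix}0&\sqrt\beta\\0&0\end{pmatrix},\nonumber\\
\bra=\begin{pmatrix}1&\sqrt\beta\end{pmatrix},\quad
\ket=\begin{pmatrix}1\\ \sqrt\beta\end{pmatrix}.
\end{gather}
The vector $\langle e|=\bra D=(1\ \ 0)$ satisfies
$\langle e|D=(1-\beta)\langle e|$, $\langle e|ED=\beta\langle e|$,
$\langle e\ket=1$ and $\langle e|E\ket=\beta$. Multiplying out
$\bra X_{\tau_L}\cdots X_{\tau_1}\ket$ from the left therefore produces
exactly the factors of $Y(\tau)$. For a word containing 00 the product
vanishes, as does $P_t$, because $E^2=0$.

Comparing coefficients in Eq.~\eqref{eq:GF}, we arrive at the
\emph{matrix product dynamical state}. For all $0\le\alpha,\beta\le1$, all
$t\ge0$ and every configuration $\tau_L\cdots\tau_1$ with $\tau_L=1$, the
process started from the empty chain satisfies
\begin{align}
P_t(\emptyset)&=C_{z^t}\frac{1-\Lambda}{1-z},\label{eq:main0}\\
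P_t(\tau_L\cdots\tau_1)&=C_{z^t}\frac{1-\Lambda}{1-z}\Lambda^L
\bra X_{\tau_L}\cdots X_{\tau_1}\ket .\label{eq:main}
\end{align}
Since $Y$ is a probability distribution on the words of each fixed length,
the length is $L$ with probability
$Q_t(L)=C_{z^t}(1-\Lambda)\Lambda^L/(1-z)$, and
$P_t(\tau)=Q_t(|\tau|)Y(\tau)$.

\emph{Long times.} Exclude the trivial case $\alpha=\beta=0$. By
Eq.~\eqref{eq:Lambda}, $\Lambda\to\Lambda_1=\alpha/\max(\alpha,\delta)$ as
$z\uparrow1$. The Taylor series of $\Lambda$ converges on $[0,1)$ by
Eq.~\eqref{eq:GF} with $\tau=\emptyset$, and its coefficients are nonnegative
by induction from Eq.~\eqref{eq:quad}. Hence $C_{z^t}\Lambda^L/(1-z)$, a
partial sum of the coefficients of $\Lambda^L$, tends to $\Lambda_1^L$, and
$Q_t(L)\to\Lambda_1^L-\Lambda_1^{L+1}$. This limit is zero for
$\alpha\ge\frac{\beta}{1+\beta}$. For $\alpha<\frac{\beta}{1+\beta}$, i.e.\
$\alpha<\delta$, we get
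\begin{equation}\label{eq:stat}
\lim_{t\to\infty}P_t(\tau)=\frac{\beta-\alpha-\alpha\beta}{(1-\alpha)\beta}
\left[\frac{\alpha}{(1-\alpha)\beta}\right]^{|\tau|}Y(\tau).
\end{equation}
This is the matrix product state of Ref.~\cite{AY}. Its stationarity is
Eq.~\eqref{eq:key} with $z=1$ and $\lambda=\alpha/\delta$.

\section{Waiting time}\label{sec:waiting}

From now on $\lambda=\Lambda$, so that $\phi=\Lambda(1-\beta+\beta\Lambda)$.
By Eq.~\eqref{eq:GF}, the probability of an event at time $t$ is found by
computing it for the random word $\xi_1\cdots\xi_K$, dividing by $1-z$ and
applying $C_{z^t}$.

We begin with the number $N\ge1$ of particles. The random word is nonempty
with probability $\Lambda$ and then has law $\mu_1$. By Eq.~\eqref{eq:R}, it
is still nonempty after $N-1$ removals with probability $\Lambda\phi^{N-1}$,
and its law is then still $\mu_1$. It had exactly $N$ particles if what
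remains is 1 or 10, and $\mu_1(1)=1-\Lambda$,
$\mu_1(10)=\beta\Lambda(1-\Lambda)$. Distinguishing the two cases by the
state of site 1, we have
\begin{align}
P_t(N,\tau_1=1)&=C_{z^t}\frac{\Lambda(1-\Lambda)}{1-z}\,\phi^{N-1},\\
P_t(N,\tau_1=0)&=C_{z^t}\frac{\beta\Lambda^2(1-\Lambda)}{1-z}\,\phi^{N-1}.
\end{align}

Next let $\alpha>0$, so that $\Lambda>0$. A particle entering in the step
$t\to t+1$ has waiting time $T\ge1$ if it leaves $T$ steps later. Just after
its entry the distribution is $\opA P_t$, whose average over $t$ with weights
$(1-z)z^t$ is $\opA\mu_\Lambda=\mu_1$. Later arrivals do not affect the
particle, so $T$ is the number of steps $\opR\opA$ needed to empty the chain.
From $\opR\opA\mu_\Lambda=\mu_\phi$ and $\opR\opA\mu_0=\mu_0$, linearity gives
\begin{equation}
\opR\opA\mu_1=\mu_{\phi/\Lambda}=\mu_{1-\beta+\beta\Lambda}.
\end{equation}
Each step thus empties the chain with probability $\beta(1-\Lambda)$ and
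otherwise reproduces $\mu_1$. The waiting time distribution is therefore
\begin{equation}
W_t(T)=C_{z^t}\frac{\beta(1-\Lambda)}{1-z}\,(1-\beta+\beta\Lambda)^{T-1}.
\end{equation}

\section{Density and current}\label{sec:density}

Let $q$ be the probability under $\mu_1$ that the word ends in 1. The same
event has probability $\Lambda q$ under $\mu_\Lambda$. The relation
$\mu_1=\opA\mu_\Lambda$ then says that $1-q=\beta\Lambda q$, i.e.\
$q=1/(1+\beta\Lambda)$.

In the word $\xi_1\cdots\xi_K$, site $j$ is occupied precisely when $K\ge j$
and $\xi_{K-j+1}=1$. By memorylessness this has probability $\Lambda^jq$, so
the density at site $j$ and time $t$ is
\begin{equation}
\rho_{jt}=C_{z^t}\frac{\Lambda^j}{(1-z)(1+\beta\Lambda)} .
\end{equation}
For $j\ge2$ the particle on site $j$ moves in the next step if the following
letter $\xi_{K-j+2}$ is 0, which has conditional probability $\beta$. For
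$j=1$ it moves with probability $\beta$ by the exit rule. The current out of
site $j$ is consequently
\begin{equation}
J_{jt}=\beta\rho_{jt}\qquad(j\ge1).
\end{equation}

\section{Concluding remarks}\label{sec:conclusion}

For the parallel-update EQP with $p=1$ and an empty initial chain, we have
derived the dynamical state of Ref.~\cite{AS2} from the two identities
$\opA\mu_\lambda=\mu_1$ and $\opR\mu_1=\mu_\phi$. They reduce a problem on
infinitely many configurations to the scalar equation \eqref{eq:quad}, and
the empty chain needs no boundary equation of its own. The matrices serve
only as a notation for the transition probabilities of $\xi$.

The proof also explains an observation of Ref.~\cite{AS2}, namely that
length, particle number, waiting time and position enter the generating
functions only through a power. Each of them counts renewals of the same
random word, with survival probabilities $\Lambda$, $\phi$, $\phi/\Lambda$
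and $\Lambda$, respectively. We have not repeated the asymptotic analysis of
averages and rescaled profiles, which Refs.~\cite{AS1,AS2} base on these
formulas.

Deterministic hopping and the absence of 00 are what make a time step a shift
of the word in Eq.~\eqref{eq:U}. This fails for $p<1$, about which we make no
claim.

\appendix

\section{The ordinary queue}

In a queue without spatial structure, each step adds a customer with
probability $\alpha$ and then removes one, if present, with probability
$\beta$. Suppose that $\Pr(N\ge n)=\theta^n$. For $n\ge1$ the arrival
multiplies $\theta^{n-1}$ by $\alpha+(1-\alpha)\theta$ in place of $\theta$,
and the service contributes a further factor $1-\beta+\beta\theta$. Resetting
to the empty queue with probability $1-z$, where $0<z<1$, contributes a
factor $z$. The geometric law is thus reproduced when $\theta$ is the root
$\Theta\in[0,1)$ of
\begin{equation}
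\Theta=z\,[\alpha+(1-\alpha)\Theta]\,(1-\beta+\beta\Theta).
\end{equation}
The iteration leading to Eq.~\eqref{eq:GF} then gives the known distribution
$C_{z^t}(1-\Theta)\Theta^N/(1-z)$ for a queue started empty \cite{AS2}.

\begin{thebibliography}{99}

\bibitem{Liggett}
T.~M. Liggett, \emph{Stochastic Interacting Systems: Contact, Voter and
Exclusion Processes}, Springer (1999).

\bibitem{BE}
R.~A. Blythe and M.~R. Evans, J. Phys. A \textbf{40}, R333 (2007).

\bibitem{Medhi}
J. Medhi, \emph{Stochastic Models in Queueing Theory}, Academic Press (2003).

\bibitem{Arita}
C. Arita, Phys. Rev. E \textbf{80}, 051119 (2009).

\bibitem{YTJN}
D. Yanagisawa, A. Tomoeda, R. Jiang and K. Nishinari,
JSIAM Lett. \textbf{2}, 61 (2010).

\bibitem{AY}
C. Arita and D. Yanagisawa, J. Stat. Phys. \textbf{141}, 829 (2010).

\bibitem{AS2}
C. Arita and A. Schadschneider, Phys. Rev. E \textbf{84}, 051127 (2011);
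arXiv:1109.0425.

\bibitem{AS1}
C. Arita and A. Schadschneider, Phys. Rev. E \textbf{83}, 051128 (2011);
arXiv:1012.4525.

\bibitem{AS3}
C. Arita and A. Schadschneider, Math. Models Methods Appl. Sci.
\textbf{25}, 401 (2015); arXiv:1409.4731.

\bibitem{TE}
L.~G. Tilstra and M.~H. Ernst, J. Phys. A \textbf{31}, 5033 (1998).

\bibitem{CHA}
J. Cividini, H.~J. Hilhorst and C. Appert-Rolland,
J. Phys. A \textbf{47}, 222001 (2014); arXiv:1310.2090.

\bibitem{EMS}
M.~R. Evans, S.~N. Majumdar and G. Schehr,
J. Phys. A \textbf{53}, 193001 (2020); arXiv:1910.07993.

\bibitem{AW}
J. Abate and W. Whitt, Queueing Systems \textbf{2}, 41 (1987).

\end{thebibliography}

\end{document}
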